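# Black-Box Reductions from Warm-Started Real Phase Retrieval to Random Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a structured vector from the magnitudes of real, noiseless Gaussian measurements, given an initial guess that is independent of the measurement vectors. The structure is accessed only through a black box that solves $m$ random linear equations. Suppose that under independent Gaussian noise the box has error proportional to the noise level, except with probability $o(1/\log\log m)$. We show that $(1+\varepsilon)m$ magnitudes then suffice for exact recovery in polynomial time. The guess must lie within a constant angle of the signal, which depends only on $\varepsilon$ and the noise sensitivity of the box. A guess with correlation $\rho$ costs $O(m/\rho^2)$ measurements. If the box solves only noiseless systems, the cost is $m^{(1+\rho)/(2\rho)+o(1)}$. The factor $1$, the order $\rho^{-2}$ and the exponent $(1+\rho)/(2\rho)$ are all optimal for black-box reductions.

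## 1 Introduction

**Motivation:** An unknown vector $x^*\in\mathbb R^n$ is observed through
$$y_i=|\langle a_i,x^*\rangle|,\qquad a_i\sim\mathcal N(0,I_n)\ \text{independent}.\tag{1}$$
Structure in $x^*$, such as tree sparsity, can reduce the number of measurements far below $n$. Jagatap and Hegde [1] proved local convergence of Model-based CoPRAM for this problem. They read their result as an instance of a principle: given a good initial guess, structured quadratic equations should be about as easy as the corresponding linear equations. Chen and Candès [2] had made a similar case for unstructured signals.

The principle has been checked for one algorithm at a time. Examples include projected Wirtinger flow [3], linear programming [4], compression codes [5], generative priors [6] and instance-optimal thresholding [7]. These analyses rely on the geometry of the signal class, and they lose constant or logarithmic factors. Exact constants are known asymptotically for particular methods, such as message passing [8] and PhaseMax [9].

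We ask whether the principle is a theorem. Given *any* method for the linear problem, can it be turned into a method for (1), and at what cost in measurements?

**Our contributions:** Let a solver for $m$ Gaussian linear equations be given as a black box. Call it *stable* if it tolerates independent Gaussian noise, and *exact* if it is only known to solve noiseless systems (Definition 2.1). For real, noiseless measurements and a guess independent of the $a_i$, we prove the following.

| Solver | Guess | Sufficient | Necessary for a black-box reduction |
|---|---|---|---|
| stable | small constant angle | $(1+\varepsilon)m$ | $(1-\varepsilon)m$ |
| stable | correlation $\rho$ | $O(m/\rho^2)$ | $\Omega(m/\rho^2)$ |
| exact | correlation $\rho$ | $m^{(1+\rho)/(2\rho)+o(1)}$ | $m^{(1+\rho)/(2\rho)-o(1)}$ |

The upper bounds hold in polynomial time. In the first two rows, the angle and the implied constant depend on the noise sensitivity of the solver, and its failure probability is multiplied by $O(\log\log m)$. The last two lower bounds concern polynomially large $n$ and reductions making at most $\exp(m^c)$ calls.

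The first row is our main result. It assumes no restricted isometry, projection oracle or complexity bound for the signal class, and the solver may behave arbitrarily on non-Gaussian inputs. In particular, the linear phase transition of every convex regularizer is attained from magnitudes, to within a factor $1+\varepsilon$, from a constant-size neighborhood of the signal. The third row shows that the principle fails for black boxes that do not tolerate noise.

**Techniques:** The obstacle to a factor $1+\varepsilon$ is reuse of measurements. The output of a black box can depend on its input rows in any way, so it cannot be trusted to predict their signs. Fresh measurements for every call, as in [10], would cost another $m$ each time.

We therefore split the measurements *after* mixing them by a random rotation. The solver always receives the same $m$ mixed rows. Each round spends a small, shrinking block of the other mixed rows as parity checks, which locate the sparse sign errors. The solver influences these checks through only three scalars, and dithering hides those. The sign errors then stay essentially independent of the solver's matrix, outside one plane, and can be converted into Gaussian noise.

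Several ingredients have precedents. Locating sparse errors by random parity checks is from [11]. Treating a nonlinearity as noise is known for the Lasso [12, 13]. Random rotations and rejection sampling are standard in average-case reductions [14]; those in [15] run toward phase retrieval, in order to prove hardness. Using the smallest magnitudes is the idea of null initialization [16], and unreliable signs are discarded in [17]. We know of no earlier reduction from (1) to an arbitrary linear solver.

## 2 Background

### 2.1 Linear solvers

Norms are Euclidean, $\circ$ is the entrywise product, and $\operatorname{dist}(w,x)=\min\|w\pm x\|$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** A *solver* with $m$ equations is a randomized algorithm $\mathcal L(B,b,\sigma)$, where $B\in\mathbb R^{m\times n}$. It is *$(\kappa,\eta)$-stable at $x^*$* if, for every $\sigma\ge0$,
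$$\mathbb P\big(\|\mathcal L(B,Bx^*+\sigma g,\sigma)-x^*\|\le\kappa\sigma\big)\ge1-\eta,$$
where $B$ is Gaussian and $g\sim\mathcal N(0,I_m)$ is independent. It is *$\eta$-exact at $x^*$* if this holds for $\sigma=0$.

All knowledge of the structure resides in $\mathcal L$.

### 2.2 Reductions

A *reduction* receives measurements (1), a unit vector $v$ called the guess, and the numerical parameters of the theorem in question. It may call $\mathcal L$ on any input. We assume $n\ge2$ and $x^*\ne0$, and that $v$ is fixed independently of the measurement vectors. Running time counts exact real operations, random draws and calls to $\mathcal L$.

Suppose $\angle(v,x^*)\le\vartheta\le\pi/2$. Three normalizations apply to all our upper bounds.

- **Final check.** It suffices to produce a finite list containing $x^*$. Almost surely, only $\pm x^*$ agree with one reserved measurement.
- **Scale.** From $\lceil\sqrt m\rceil$ reserved measurements we estimate $\|x^*\|$ to relative error $m^{-1/8}$, with failure probability $2e^{-cm^{1/4}}$. After rescaling, $\|x^*\|=1+o(1)\in[0.9,1.1]$.
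- **Angle.** We run the reduction twice on the same data, once with $v$ and once with a unit vector at angle $2\vartheta/3$ from $v$. In one of the runs the angle to $x^*$ lies in $[\vartheta/3,\vartheta]$. We analyze that run.

Write $A$ for the measurement matrix, $z=Ax^*$, $t=Av$ and $\Pi=\operatorname{span}(x^*,v)$. For a matrix $B$, let $B_\Pi$ and $B_\perp$ be its restrictions to $\Pi$ and $\Pi^\perp$, in fixed orthonormal bases.

### 2.3 Standard estimates

**(F1)** For $k\ge d$, the singular values of a $k\times d$ Gaussian matrix lie within $\sqrt d+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$ [18].

**(F2)** If $Q$ consists of $k$ rows of a Haar matrix in $O(M)$, $w$ is a fixed unit vector and $0<u\le1$, then $|\frac Mk\|Qw\|^2-1|\le u$ with probability at least $1-2e^{-cku^2}$ [19].

**(F3)** The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $C\|\Sigma-I\|_F$ [20].

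## 3 Algorithm

The reduction alternates between signal estimation and sign estimation. Given $\varepsilon$ and $\vartheta$, set
$$\delta_0=2\vartheta^{3/2},\quad \delta_{r+1}=\delta_r^{9/8},\quad \sigma_r=6\delta_r,\quad \Delta_r=\delta_r^{15/16},\quad k_r=\lfloor\varepsilon2^{-r}m/4\rfloor.$$
Let $R=O(\log\log m)$ be the least index with $\delta_R\le(2m)^{-2}$, and let $M=m+\sum_{r<R}k_r$. We use two subroutines.

**Solve$(B,f,\sigma)$.** Draw $g\sim\mathcal N(0,I_m)$. Repeat the following $\lceil m^2/\sigma^2\rceil$ times. Draw $\theta$ uniformly from $\Theta=[-1,1]^2\times[0,6\sigma]$, draw a Haar matrix $O\in O(m)$, put
$$b(\theta)=(1+\theta_1)f+\theta_2Bv+\theta_3g,$$
and record $\mathcal L(OB,Ob(\theta),\sigma)$. Return the list of results.

**Select$(\mathcal C)$.** Take $\lceil\sqrt m\rceil$ unused measurements. Return the $w\in\mathcal C$ that minimizes the median of $\big||\langle a_i,w\rangle|-y_i\big|$.

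**Algorithm 1** Sign recovery by rotated parity checks

**Input:** $A\in\mathbb R^{M\times n}$, $y$, $v$, $\mathcal L$.

1. Draw a Haar matrix $Q\in O(M)$. Split its rows into $Q_*$ ($m$ rows) and $Q_r$ ($k_r$ rows, $0\le r<R$). Set $B\leftarrow Q_*A$.
2. Set $\psi^0\leftarrow y\circ\operatorname{sign}(Av)$.
3. **for** $r=0,\dots,R-1$ **do**
4. $\quad x^r\leftarrow\text{Select}(\text{Solve}(B,Q_*\psi^r,\sigma_r))$, with its sign chosen so that $\langle x^r,v\rangle\ge0$.
5. $\quad$Draw $u$ uniformly from the centered disc of radius $\Delta_r$ in $\operatorname{span}(x^r,v)$. Draw $s$ uniformly from $[\Delta_r^2,2\Delta_r^2]$, and draw $g\sim\mathcal N(0,I_{k_r})$.
6. $\quad o^r\leftarrow Q_rA(x^r+u)+\sqrt s\,g$.
7. $\quad\psi^{r+1}\leftarrow y\circ\operatorname{sign}\big(\psi^r+\frac M{k_r}Q_r^\top(o^r-Q_r\psi^r)\big)$.
8. **end for**

**Output:** $\mathcal L(B,Q_*\psi^R,0)$.

### 3.1 Convergence from a good guess

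**Theorem 3.1.** *There are absolute constants $c,C$ with the following property. Let $\varepsilon\in(0,1]$, $\kappa\ge1$, $\vartheta=c(\varepsilon/\kappa)^C$ and $m\ge m_0(\varepsilon,\kappa)$. Suppose that $\angle(v,x^*)\le\vartheta$ and that $\mathcal L$ is $(\kappa,\eta)$-stable at $x^*$. Then Algorithm 1, with the normalizations of Section 2.2, uses at most $(1+\varepsilon)m$ measurements, runs in polynomial time, and returns $\pm x^*$ with probability at least*
$$1-C(\eta+m^{-1/4})\log\log m.$$

**Proof sketch:** We compare the algorithm with an ideal process in which $o^r$ is generated without the solver. In that process the sign errors $e^r=\psi^r-z$ satisfy $\|e^r\|\le\delta_r\sqrt M$, and $e^R=0$. They are also independent of $B_\perp$, so the next lemma applies.

**Lemma 3.2.** *Assume the normalizations of Section 2.2, and let $0<\sigma\le c\vartheta$. Suppose that the law of $B_\Pi$ is within total variation $\gamma$ of Gaussian, and that $B_\perp$ is Gaussian conditionally on $(B_\Pi,f)$. Let $\mathcal L$ be $(\kappa,\eta)$-stable at $x^*$. Then, with probability at least $1-\eta-C\gamma-Ce^{-c\sqrt m}$, either $\|f-Bx^*\|>\sigma\sqrt m/4$ or Solve$(B,f,\sigma)$ contains a point within $\kappa\sigma$ of $x^*$.*

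The dithering in line 5 ensures that, as long as the solver has succeeded, the law of the real process is at most three times that of the ideal one. Appendix A gives the complete proofs.

Each round makes at most $m^6$ calls. If $\mathcal L$ tolerates every error vector of norm at most $\sigma\sqrt m$, then line 4 can be the single call $\mathcal L(B,Q_*\psi^r,\sigma_r)$. The same proof then needs only $O(\log\log m)$ calls in total.

**Corollary 3.3.** *Let $F:\mathbb R^n\to\mathbb R$ be convex, and let $w$ be a known upper bound on the Gaussian width of the unit vectors in its descent cone at $x^*$. Fix $\varepsilon\in(0,1]$, and suppose $\angle(v,x^*)\le c\varepsilon^C$. Then $(1+\varepsilon)w^2$ measurements suffice to recover $\pm x^*$, with probability tending to $1$ as $w\to\infty$. The method solves polynomially many programs of the form $\min\{F(x):\|Bx-b\|\le\tau\}$.*

The squared width is, to within $1$, the location of the phase transition for minimizing $F$ under *linear* measurements [21]. For $F=\|\cdot\|_1$ this is the Donoho–Tanner curve.

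### 3.2 Initialization from a weak guess

**Theorem 3.4.** *Let $\rho\in(0,1/2]$, $\kappa\ge1$ and $m\ge m_0(\kappa)$. There is a reduction using $C\kappa^Cm/\rho^2$ measurements and time polynomial in $n,m,1/\rho$ with the following guarantee. If $\langle v,x^*\rangle\ge\rho\|x^*\|$ and $\mathcal L$ is $(\kappa,\eta)$-stable at $x^*$, it returns $\pm x^*$ with probability at least $1-C(\eta+m^{-1/4})\log\log m$.*

The proof rests on one observation. After a rotation, a Gaussian linear system consists of $m-1$ homogeneous equations and one row that is strongly correlated with $x^*$. The smallest magnitudes supply the former, and the guess supplies the latter. Running the reduction with each of the $2n$ signed coordinate vectors as the guess gives the following.

**Corollary 3.5.** *If $\|x^*\|_\infty\ge\rho\|x^*\|$, then Theorem 3.4 holds with no initial guess.*

For sparse signals, a bound of this type is due to Cai, Li and You [22]. Corollary 3.5 applies to every stable solver.

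For signals supported on a rooted $s$-node subtree of a binary tree, model-based CoSaMP is stable with $m=O(s)$, $\kappa=O(1)$ and $\eta=e^{-cm}$ [23, Theorem 4]. It is made exact at $\sigma=0$ by least squares on the detected support, after a number of iterations logarithmic in the dynamic range of $x^*$. So $O(s)$ magnitudes suffice from a guess with any constant positive correlation. No guess is needed if one coefficient carries a constant share of the energy.

### 3.3 Solvers that do not tolerate noise

**Theorem 3.6.** *Fix $\rho\in(0,1)$ and $\gamma>0$. There is a polynomial-time reduction using $m^{(1+\rho)/(2\rho)+\gamma}$ measurements with the following guarantee. If $\langle v,x^*\rangle\ge\rho\|x^*\|$ and $\mathcal L$ is $\eta$-exact at $x^*$, it returns $\pm x^*$ with probability at least $1-\eta-o(1)$ as $m\to\infty$.*

## 4 Lower bounds

The factor $1$ in Theorem 3.1 cannot be lowered. For $n=\lceil(1-\varepsilon)m\rceil$, least squares is $(C/\varepsilon,e^{-c\varepsilon^2m})$-stable at every point, by (F1). With fewer than $n$ measurements, a signal drawn from a density near the guess is recovered with probability zero.

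The other two bounds are also tight.

**Theorem 4.1.** *Fix $\rho$ and let $m\to\infty$. Consider any reduction with unlimited running time that uses $M$ measurements in dimension $n\ge(M+m)^3$. In each case below, there are $x^*$ and $v$ with $\langle v,x^*\rangle\ge\rho\|x^*\|$, and a solver of the stated type, for which the reduction returns $\pm x^*$ with probability $o(1)$.*

*(a) $\rho\in(0,1/2]$, $M\le cm/\rho^2$, and at most $e^{\sqrt m}$ calls are made. The solver is $(1,e^{-cm})$-stable at $x^*$.*

*(b) $\rho\in(0,1)$, $M\le m^{(1+\rho)/(2\rho)-\gamma}$ for a fixed $\gamma>0$, and at most $\exp(m^{c(\rho,\gamma)})$ calls are made. The solver is $0$-exact at $x^*$.*

These are statements about black-box access. They do not exclude better algorithms for a particular known structure.

## 5 Conclusions

With a good initial guess, the signs of real Gaussian measurements can be recovered at an arbitrarily small relative cost, by any linear solver that is stable under Gaussian noise. Weakening the guess, or dropping stability, has the prices determined above. We have not optimized the constants or the number of calls. Complex measurements, noisy magnitudes, and guesses computed from the same measurements remain open.

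## A Appendix

### A.1 Proof of Lemma 3.2

**Lemma A.1.** *Let $\Theta\subset\mathbb R^d$ be a compact box and let $\Phi:\Theta\to\mathbb R^d$ be $\Lambda$-Lipschitz. Let $\mu$ be a law with density at most $D$ and $\mu(\Phi(\Theta))\ge1-\gamma\ge1/2$. Put $K=D\Lambda^d\operatorname{vol}(\Theta)$, and draw $\theta^1,\dots,\theta^N$ independently and uniformly from $\Theta$. There is an index $J$, depending only on these points and auxiliary randomness, such that the law of $\Phi(\theta^J)$ is within total variation $\gamma+e^{-N/(2K)}$ of $\mu$.*

*Proof.* Restrict $\mu$ to $\Phi(\Theta)$, and push it forward by sending each point to its lexicographically least preimage. A set $S$ receives mass at most $\mu(\Phi(S))\le D\Lambda^d\operatorname{vol}(S)$. The resulting measure therefore has density $h\le K$ with respect to the uniform law.

Accept $\theta^j$ with probability $h(\theta^j)/K$, and let $J$ be the first accepted index, or $1$ if there is none. Each point is accepted with probability at least $1/(2K)$. Given that some point is accepted, $\Phi(\theta^J)$ has law $\mu$ conditioned on $\Phi(\Theta)$. □

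The index $J$ appears only in the analysis. The algorithm tries every index.

*Proof of Lemma 3.2.* Let $V$ be the range of $B_\Pi$. Outside an event of probability $\gamma+Ce^{-cm}$, the singular values of $B_\Pi$ lie in $[\sqrt m/2,2\sqrt m]$, and $\|g\|\le2\sqrt m$ and $\|P_{V^\perp}g\|\ge\sqrt m/2$. Condition on such $B_\Pi$ and $g$, and on an $f$ for which $e=f-Bx^*$ has $\|e\|\le\sigma\sqrt m/4$. Define
$$\Phi(b)=(P_Vb,\ \|P_{V^\perp}b\|)\in V\times\mathbb R\cong\mathbb R^3.$$

*Only $\Phi(b)$ matters.* If $\Phi(b)=\Phi(b')$, some orthogonal map fixes $V$ pointwise and sends $b$ to $b'$. This map preserves the conditional law of $B$. So for $b$ independent of $B_\perp$, the probability that $\mathcal L(OB,Ob,\sigma)$ is within $\kappa\sigma$ of $x^*$ is a function $\pi(B_\Pi,\Phi(b))$.

Let $\mu$ be the law of $\Phi(Bx^*+\sigma g')$ for a fresh $g'\sim\mathcal N(0,I_m)$. By stability, $\int\pi(B_\Pi,\cdot)\,d\mu$ has mean at least $1-\eta$ when $B_\Pi$ is Gaussian. The law $\mu$ has density at most $C\sigma^{-3}$. All but $Ce^{-cm}$ of its mass lies on points $(p,\ell)$ with
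$$\|p-Bx^*\|\le\sigma\sqrt m,\qquad \sigma\sqrt m/2\le\ell\le2\sigma\sqrt m.$$

*Every such point is attained.* The matrix $[Bx^*,Bv]$ has least singular value at least $c\vartheta\sqrt m$. So does $[P_Vf,Bv]$, with a smaller $c$, because $\sigma/\vartheta$ is small. Hence for each $\theta_3\in[0,6\sigma]$ the equation
$$\theta_1P_Vf+\theta_2Bv=p-P_Vf-\theta_3P_Vg$$
has a unique solution. It is continuous in $\theta_3$ and has norm at most $C\sigma/\vartheta\le1$. Along this solution,
$$\|P_{V^\perp}b(\theta)\|=\|(1+\theta_1)P_{V^\perp}e+\theta_3P_{V^\perp}g\|.$$
This is at most $\sigma\sqrt m/2$ at $\theta_3=0$, and at least $2\sigma\sqrt m$ at $\theta_3=6\sigma$. It therefore equals $\ell$ somewhere.

The map $\theta\mapsto\Phi(b(\theta))$ is $C\sqrt m$-Lipschitz, so Lemma A.1 applies with $K\le Cm^{3/2}/\sigma^2$. It gives an index $J$ for which $\Phi(b(\theta^J))$ is within total variation $Ce^{-c\sqrt m}$ of $\mu$. The index is independent of $B_\perp$, the rotations and the solver's coins. Averaging $\pi$ completes the proof. □

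### A.2 Proof of Theorem 3.1

Since $\delta_r$ decays doubly exponentially, the choice of $\vartheta$ ensures that
$$C_1(\kappa/\varepsilon)\,2^r\,\delta_r^{1/16}\log(1/\delta_r)\le1\qquad\text{for all }r\ge0,\tag{2}$$
where $C_1$ is as large an absolute constant as we need. For $m\ge m_0$ we have $k_r\ge\varepsilon2^{-r}m/8$ for $r<R$. The number of measurements is $M+O(R\sqrt m)\le(1+\varepsilon)m$.

**Step 1: Selection.** Fix a candidate $w$ and put $d=\operatorname{dist}(w,x^*)$. Then
$$\big||\langle a_i,w\rangle|-y_i\big|=\min_\pm|\langle a_i,w\pm x^*\rangle|.$$
This is at most $d$ with probability above $0.68$, and below $d/4$ with probability under $0.4$. By Hoeffding's inequality and a union bound, the medians of all $m^6$ or fewer candidates lie in their intervals $[d/4,d]$, except with probability $Ce^{-c\sqrt m}$.

So if the list contains a point within $\kappa\sigma_r$ of $x^*$, then $\operatorname{dist}(x^r,x^*)\le4\kappa\sigma_r$. Since $\langle v,x^*\rangle\ge1/2$, the sign rule gives $\|x^r-x^*\|\le4\kappa\sigma_r$. Let $S_r$ be the event that this last bound holds in rounds $0,\dots,r$, and let $S_{-1}$ be the sure event.

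**Step 2: Comparison with an ideal process.** Put $\mathcal H=(A_\Pi,Q)$. Given $\mathcal H$, the matrices $B_\perp=Q_*A_\perp$ and $Q_0A_\perp,\dots,Q_{R-1}A_\perp$ are independent and Gaussian. Let $\mathcal F_r$ be generated by $\mathcal H$, $B_\perp$, the blocks $Q_jA_\perp$ with $j<r$, and all coins and selection measurements up to the choice of $x^r$. The block $Q_rA_\perp$ is independent of $\mathcal F_r$.

Decompose $x^r+u=x^*+\xi_r+h$, with $\xi_r\in\Pi$ and $h\in\Pi^\perp$. Then
$$o^r=Q_rA(x^*+\xi_r)+\sqrt{s_r}\,g_r,\qquad s_r=s+\|h\|^2,\tag{3}$$
where $g_r\sim\mathcal N(0,I_{k_r})$ is independent of $(\mathcal F_r,\xi_r,s_r)$. Write $\omega_r=(\xi_r,s_r,g_r)$. By lines 2 and 7, $\psi^r$ is a function of $(\mathcal H,\omega_0,\dots,\omega_{r-1})$.

Put $\alpha_r=2^{-r}/10$. Let $\nu_r$ be the product of three laws:

- the uniform law on the centered disc of radius $(1+\alpha_r)\Delta_r$ in $\Pi$;
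- the uniform law on $[\Delta_r^2,(2+\alpha_r)\Delta_r^2]$;
- the law $\mathcal N(0,I_{k_r})$.

On $S_r$, condition (2) gives $\|x^r-x^*\|\le\alpha_r\Delta_r/2$. Also, every unit vector in $\operatorname{span}(x^r,v)$ is within distance
$$C\kappa\sigma_r/\vartheta\le C\kappa\delta_r^{1/3}\le\alpha_r/2$$
of $\Pi$. Hence, given $\mathcal F_r$, the vector $\xi_r$ is uniform on an ellipse of area at least $\pi\Delta_r^2\sqrt{1-\alpha_r^2}$ inside the disc of $\nu_r$. Moreover $\|h\|\le\alpha_r\Delta_r$, so given $u$ the variable $s_r$ is uniform on a subinterval of length $\Delta_r^2$ of the interval of $\nu_r$. Thus on $S_r$ the conditional law of $\omega_r$ given $\mathcal F_r$ is at most $(1+\alpha_r)^4\nu_r$.

Define the *ideal law* $\mathbb P^*$ by drawing the $\omega_j\sim\nu_j$ independently of each other and of $(\mathcal H,B_\perp)$. We have $\prod_r(1+\alpha_r)^4<3$. Integrating out $\omega_{r-1},\dots,\omega_0$ in turn gives
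$$\mathbb E[\Gamma\,\mathbf 1_{S_{r-1}}]\le3\,\mathbb E^*[\Gamma]\tag{4}$$
for every nonnegative function $\Gamma$ of $(\mathcal H,B_\perp,\omega_0,\dots,\omega_{r-1})$.

**Step 3: The ideal process finds all signs.** We claim that, with $\mathbb P^*$-probability at least $1-Cm^{-1/4}$,
$$\|e^r\|\le\delta_r\sqrt M\ \ (0\le r\le R)\qquad\text{and}\qquad e^R=0.\tag{5}$$

The signs of $z_i$ and $t_i$ differ on two planar wedges of angle at most $\vartheta$. Therefore
$$\mathbb E(e^0_i)^2\le\frac8\pi\|x^*\|^2\int_0^\vartheta\sin^2\phi\,d\phi\le\delta_0^2/3.$$
Chebyshev's inequality gives the bound for $r=0$, with failure probability $O_\vartheta(1/m)$.

Let $q_r=\lceil\delta_r^{1/2}M\rceil$, so that $q_R=1$. Let $Z_r$ be the event that $\|z_J\|>\delta_r\sqrt M$ for all sets $J$ of size $q_r$. Bounding the density of $z_J$ by its maximum gives
$$\mathbb P(Z_r^c)\le\binom M{q_r}\Big(C\delta_r\sqrt{M/q_r}\Big)^{q_r}\le(C\delta_r^{1/4})^{q_r}.$$
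This is at most $2^{-\sqrt m}$ if $\delta_r\ge1/m$, and at most $Cm^{-1/4}$ for each of the $O(1)$ remaining indices $r\le R$. Each nonzero entry of $e^r$ equals $-2z_i$. So on $Z_r$, the bound $\|e^r\|\le\delta_r\sqrt M$ forces $e^r$ to have fewer than $q_r$ nonzero entries. In particular, the last assertion of (5) follows from the first.

Fix $r<R$ and drop the index $r$. Put $P=\frac MkQ_r^\top Q_r$ and $\ell=q\log(eM/q)$. Here $q\le3\delta^{1/2}M$, and (2) makes $\ell/k$ small. Except with probability $Ce^{-\ell}\le C/M$, the following hold for all sets $I,J$ of size at most $q$.

1. $\|A_\Pi\|\le2\sqrt M$, and the rows of $A_\Pi$ indexed by $J$ have operator norm at most $C\sqrt\ell$.
2. Let $U$ be spanned by the range of $A_\Pi$ and the coordinates in $I\cup J$. Then $\|P_U(P-I_M)P_U\|\le C\sqrt{\ell/k}\le1$.
3. $\|(Q_r^\top g_r)_J\|\le C\sqrt{\ell k/M}$.

Item 1 follows from (F1) and a union bound over at most $e^\ell$ sets of size $q$. Item 2 follows from (F2), applied to a $1/4$-net of size $9^{2q+2}$ in each $U$, and a union bound. Given item 2, the vector in item 3 is Gaussian with covariance at most $(2k/M)I$, so (F1) applies again.

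Suppose $\|e\|\le\delta\sqrt M$, and let $w$ be the argument of the sign in line 7. By (3),
$$w-z=A\xi+(P-I_M)(A\xi-e)+\frac Mk\sqrt{s_r}\,Q_r^\top g_r .$$
We have $\|\xi\|\le2\Delta$ and $s_r\le3\Delta^2$. Take $I=\operatorname{supp}e$. For every $|J|\le q$, items 1–3 and (2) give
$$\|(w-z)_J\|\le C\Delta\sqrt{\ell M/k}\le C\delta^{19/16}\sqrt{2^r\log(1/\delta)/\varepsilon}\,\sqrt M\le\tfrac12\delta^{9/8}\sqrt M.$$

Let $E=\operatorname{supp}e^{r+1}$. For $i\in E$ we have $|z_i|\le|w_i-z_i|$. If $|E|\ge q$, a $q$-element subset of $E$ contradicts $Z_r$. So we may take $J=E$, and then $\|e^{r+1}\|=2\|z_E\|\le\delta_{r+1}\sqrt M$. Induction proves (5).

**Step 4: Conclusion.** Under $\mathbb P^*$, the pair $(B,f)$ with $f=Q_*\psi^r$ satisfies the hypotheses of Lemma 3.2 with $\gamma=0$. Also $\sigma_r\le12\vartheta^{3/2}\le c\vartheta$. On the event (5),
$$\|f-Bx^*\|\le\delta_r\sqrt{2m}\le\sigma_r\sqrt m/4.$$
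Apply (4) with $\Gamma$ equal to the conditional probability that Solve returns no point within $\kappa\sigma_r$ of $x^*$. Together with Step 1, this gives
$$\mathbb P(S_{r-1}\setminus S_r)\le3\eta+Cm^{-1/4}.$$
Applying (4) once more gives $\mathbb P(S_{R-1}\cap\{\psi^R\ne z\})\le Cm^{-1/4}$. If $\psi^R=z$, the output is $\mathcal L(B,Bx^*,0)$, which differs from $x^*$ with probability at most $\eta$. A union bound finishes the proof. □

*Proof of Corollary 3.3.* We use [24, Corollary 3.5]. With probability at least $1-e^{-u^2/2}$ over $B$, whenever $\|b-Bx^*\|\le\tau$, every solution of the program is within $2\tau/[\sqrt{m-1}-w-u]_+$ of $x^*$. Take $m=\lceil(1+\varepsilon/3)w^2\rceil$, $u=\varepsilon w/20$ and $\tau=2\sigma\sqrt m$. For large $w$ this solver is $(C/\varepsilon,Ce^{-c\varepsilon^2m})$-stable at $x^*$. Apply Theorem 3.1 with $\varepsilon/3$. □

### A.3 Proof of Theorem 3.4

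Let $\vartheta_1$ be the angle in Theorem 3.1 for $\varepsilon=1$, and put $\sigma=c\vartheta_1/\kappa$. It suffices to produce a list containing a point within $\kappa\sigma$ of $x^*$. We then run Theorem 3.1 from the direction of every point of the list, on one fresh batch of $2m$ measurements, and apply the final check. Below, all estimates fail with probability at most $Ce^{-c\sqrt m}$.

Let $\tau=\sigma/20$ and $N=\lceil400m/\rho^2\rceil$. Among $CN/\tau$ measurements, keep the first $N$ with $y_i\le\tau$. Let $A,z,t$ now refer to these rows. The matrix $A_\perp$ is still Gaussian.

Let $\rho_*=\cos\angle(v,x^*)$. By the angle normalization, $\rho\le\rho_*\le\cos(\pi/9)$. Write $x^*=\beta v+x'$ with $x'\perp v$, so that $0.3\le\|x'\|\le1.1$. Put $\zeta=Ax'=z-\beta t$. We have
$$t=\rho_*z/\|x^*\|+\sqrt{1-\rho_*^2}\,g,$$
with $g$ standard Gaussian and independent of $z$. It follows that
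$$0.3\sqrt N\le\|t\|\le2\sqrt N,\qquad|\langle t,z\rangle|\le1.2\rho_*\tau^2N+\tau\sqrt{Nm}.$$
With $\hat t=t/\|t\|$, these bounds give
$$|\langle\hat t,\zeta\rangle|\ge\beta\|t\|-|\langle t,z\rangle|/\|t\|\ge\rho\sqrt N/5-\sqrt m\ge3\sqrt m.$$

Draw a uniformly random orthonormal frame $n_1,\dots,n_m$ in $t^\perp\subset\mathbb R^N$. For $\theta\in[0,\pi/2]$, let $T_\theta$ have the orthonormal rows
$$n_1\cos\theta+\hat t\sin\theta,\quad n_2,\ \dots,\ n_m.$$
By (F2), $\|T_0\zeta\|=\|T_0z\|\le2\tau\sqrt m$. Also $\|T_{\pi/2}\zeta\|\ge3\sqrt m$. So the $C\sqrt N$-Lipschitz function $\theta\mapsto\|T_\theta\zeta\|$ takes every value in $[\sqrt m/4,2\sqrt m]$.

The reduction draws $\lceil\sqrt{Nm}\rceil$ uniform values of $\theta$. For each, it forms
$$B=OT_\theta A(I-vv^\top)+\tilde t\,v^\top,$$
with a fresh Haar matrix $O$ and a fresh $\tilde t\sim\mathcal N(0,I_m)$. Apply Lemma A.1 with $\mu$ the law of $\|x'\|\chi_m$. It gives an index for which $(Bx',Bv)=(OT_\theta\zeta,\tilde t)$ is within total variation $Ce^{-c\sqrt m}$ of its law under a Gaussian matrix. The block $B_\perp$ is Gaussian and independent of these quantities.

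For each $B$, the reduction runs Solve$(B,f,\sigma)$ for all
$$f=b_1Oe_1+b_2\tilde t,$$
where $e_1$ is the first coordinate vector. Here $b_1$ ranges over a grid of spacing $\sigma\sqrt m/50$ in $[-2\sqrt m,2\sqrt m]$, and $b_2$ over a grid of spacing $\sigma/50$ in $[0,2]$.

We have $Bx^*=OT_\theta\zeta+\beta\tilde t$, and the last $m-1$ entries of $T_\theta\zeta$ are those of $T_0\zeta$. For the chosen index, the grid point nearest to $((T_\theta\zeta)_1,\beta)$ therefore gives
$$\|f-Bx^*\|\le2\tau\sqrt m+\sigma\sqrt m/50+\sigma\|\tilde t\|/50\le\sigma\sqrt m/4.$$
This choice does not involve $B_\perp$, so Lemma 3.2 applies. □

### A.4 Proof of Theorem 3.6

Let $M=m^{(1+\rho)/(2\rho)+\gamma}$; the reserved measurements are negligible. Let $\rho_*\ge\rho$ be the true correlation. By the angle normalization, it is bounded away from $1$ in terms of $\rho$. For one row, the variables
$$g_\pm=\frac{t_i\pm z_i/\|x^*\|}{\sqrt{2(1\pm\rho_*)}}$$
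are independent standard Gaussians, and
$$t_iz_i=\tfrac12\|x^*\|\big[(1+\rho_*)g_+^2-(1-\rho_*)g_-^2\big].\tag{6}$$

Keep the rows with $|t_i|y_i\ge\Lambda:=(1+\gamma')(1-\rho)\log M$, for a small constant $\gamma'>0$, and assign them the sign of $t_i$. By (6), a given row is kept with the wrong sign with probability at most $M^{-1-\gamma'+o(1)}$. So with probability $1-o(1)$, the matrix $F$ with rows $(t_i,z_i)$ over the kept indices is known exactly.

Consider the two classes of rows with
$$g_+\ge\sqrt{2(\Lambda/\|x^*\|+1)/(1+\rho)},\qquad\pm g_-\in[1/2,1].$$
Both classes are kept, by (6). Each has expected size $M^{1-(1+\gamma')(1-\rho)/(1+\rho)-o(1)}$, which exceeds $m^{1+c'}$ for some $c'>0$ when $\gamma'$ is small. So each contains at least $16m$ rows with probability $1-o(1)$.

For any unit vector $(a,b)$, all rows of one of the classes have $|ag_++bg_-|\ge1/2$. Hence $F^\top F\succeq4m\Sigma$, where $\Sigma$ is the covariance of $(t_i,z_i)$ before selection. The eigenvalues of $\Sigma$ are bounded above and below in terms of $\rho$.

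Try every positive definite $\hat\Sigma$ on a grid of spacing $1/m$ with entries in $[0,2]$. For each, draw $G\in\mathbb R^{m\times2}$ with independent $\mathcal N(0,\hat\Sigma)$ rows. For the grid point nearest to $\Sigma$, (F3) shows that $G$ is within total variation $o(1)$ of having $\mathcal N(0,\Sigma)$ rows. In particular, $G^\top G\preceq2m\Sigma\preceq F^\top F$ with probability $1-o(1)$.

Choose $H\in\mathbb R^{2\times2}$ with $H^\top H=F^\top F-G^\top G$. Stacking $G$, $H$ and zero rows gives a matrix with the same size and Gram matrix as $F$. It is thus an orthogonal image of $F$. The first $m$ rows of the orthogonal map form a matrix $T$ with $TT^\top=I$ and $TF=G$.

Let $B$ be $T$ times the kept rows of $A$. Then $[Bv,Bx^*]=G$. Since $T$ and the selection do not depend on $A_\perp$, the block $B_\perp$ is Gaussian and independent of $G$. So $B$ is within total variation $o(1)$ of Gaussian, and $Bx^*$ is known exactly. The call $\mathcal L(B,Bx^*,0)$ returns $x^*$ with probability at least $1-\eta-o(1)$. □

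### A.5 Proof of Theorem 4.1

Fix a unit vector $v$ and a constant $\bar\rho$ slightly larger than $\rho$. Draw
$$x^*=\bar\rho v+x',\qquad x'\sim\mathcal N\Big(0,\frac{1-\bar\rho^2}{n-1}(I-vv^\top)\Big).$$
With probability $1-o(1)$, the correlation is at least $\rho$ and $\|x^*\|=1+o(1)$. It suffices to bound the success probability averaged over $x^*$.

Our solvers return $x^*$ on certain *valid* queries and $0$ on all others. Run the reduction with every answer replaced by $0$. Its queries and output are then functions of $A$, $y$ and its coins. The output is almost surely not $\pm x^*$, because $x^*$ has no atoms given $(A,z)$. The true run agrees with this one until the first valid query. So we only need to show that this run is unlikely to make a valid query.

Put $A'=A(I-vv^\top)$ and $\zeta=A'x'=z-\bar\rho t$. Given $A$, the vector $\zeta$ is Gaussian with covariance $(1-\bar\rho^2)A'A'^\top/(n-1)$. By (F3), replacing this covariance by $(1-\bar\rho^2)I$ changes the law of $(A,z)$ by $O(M/\sqrt n)=o(1)$ in total variation.

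We use the modified law for events determined by $(A,z)$ and the coins. Under it, the pairs $(t_i,z_i)$ are independent and standard bivariate normal with correlation $\bar\rho$. Given $(A,y)$, the signs of the $z_i$ are independent, with log-odds
$$\frac{2\bar\rho\,t_iy_i}{1-\bar\rho^2}.\tag{7}$$

**Part (a).** Call $(B,b,\sigma)$ valid if $p=(I-vv^\top)B^\top b$ is nonzero and
$$\langle p,x^*\rangle\ge\tfrac1{18}\sqrt{m/n}\,\|p\|.$$
On a Gaussian instance with $\sigma\le2$, we have $\langle p,x^*\rangle=\langle Bx',b\rangle\ge m/2$ and $\|p\|\le\|B\|\|b\|\le9\sqrt{nm}$, except with probability $e^{-cm}$. For $\sigma>2$, both possible answers are within $\sigma$ of $x^*$. So the solver is $(1,e^{-cm})$-stable.

By (7), the conditional mean $\bar\zeta=\mathbb E[\zeta\mid A,y]$ satisfies
$$|\bar\zeta_i|=\Big|y_i\tanh\frac{\bar\rho t_iy_i}{1-\bar\rho^2}-\bar\rho t_i\Big|\le C\rho|t_i|(1+y_i^2).$$
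If $M\le cm/\rho^2$, then with probability $1-o(1)$ we have $\|\bar\zeta\|\le\sqrt m/120$ and $\max_iy_i^2\le C\log m$. By (F1), the $M$ singular values of $A'$ are also at least $\sqrt n/2$.

For a given query, normalize $\|p\|=1$ and write $p=A'^\top\lambda+p^\circ$, with $p^\circ$ orthogonal to $v$ and to the rows of $A'$. Then $\|\lambda\|\le2/\sqrt n$, and
$$\langle p,x^*\rangle=\langle\lambda,\bar\zeta\rangle+\langle\lambda,\zeta-\bar\zeta\rangle+\langle p^\circ,x'\rangle.$$
The first term is at most $\frac1{60}\sqrt{m/n}$. The second exceeds this value with probability at most $e^{-cm/\log m}$, by Hoeffding's inequality. Given $(A,z)$, the third is a centered Gaussian of variance at most $1/(n-1)$, so it exceeds this value with probability at most $e^{-cm}$. Since $3/60<1/18$, a union bound over $e^{\sqrt m}$ queries proves (a).

**Part (b).** Call a query valid if $\operatorname{rank}B=m$ and $Bx^*=b$. This solver is $0$-exact.

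If some row of $B$ lies outside the span of $v$ and the rows of $A$, the query is valid with probability zero. Otherwise $B=DA+dv^\top$ for some matrix $D$ and vector $d$. Validity then requires $\operatorname{rank}D\ge m-1$ and $Dz=b-\bar\rho d$. In particular, we may assume $M\ge m-1$.

Choose a set $J$ of $m-1$ linearly independent columns of $D$. Given the signs outside $J$, at most one sign pattern on $J$ satisfies the equation. The conditional probability of validity is therefore at most $\prod_{i\in J}(1-\epsilon_i)$, where $\epsilon_i$ is the probability of the less likely sign of $z_i$.

Let $\Lambda=(1+\bar\rho)\log(8M/m)$. The decomposition (6) gives
$$\mathbb P(|t_iz_i|\ge\Lambda)\le2e^{-\Lambda/(1+\bar\rho)}=m/(4M).$$
So with probability $1-o(1)$, at most $m/2$ indices reach this level.

Take $\bar\rho$ close enough to $\rho$ that $M/m\le m^{(1-\bar\rho)/(2\bar\rho)-\gamma/2}$. By (7), every index below the level has
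$$\epsilon_i\ge\tfrac12(8M/m)^{-2\bar\rho/(1-\bar\rho)}\ge c_\rho\,m^{-1+\gamma\bar\rho/(1-\bar\rho)}.$$
At least $m/2-1$ such indices lie in $J$. Each query is thus valid with probability at most $\exp(-c_\rho'm^{\gamma\bar\rho/(1-\bar\rho)})$, and a union bound proves (b). □
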